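# On the Universality of Tensor Field Networks with a Single Fixed Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

Dym and Maron proved that Tensor Field Networks are universal even without activation functions. Their proof uses filters of unbounded order and radial degree, and their construction with fixed filters requires a modified layer. In this paper we ask whether the unmodified network has to learn its filters at all. We show that it does not: iterating one explicit, parameter-free filter of order two and applying a linear readout approximates every continuous equivariant function. For polynomial targets, depth and width polynomial in $1/\varepsilon$ give root mean square error $\varepsilon$ on clouds of all sizes simultaneously. We also show that order two cannot be lowered, that no polynomial filter has this property, and that polynomial depth is unavoidable for our smooth filter.

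## 1 Introduction

Tensor Field Networks (TFN) (Thomas et al., 2018) process a point cloud $x_1,\dots,x_n\in\mathbb R^3$ by convolutions

$$(\Phi*V)_a=\frac1n\sum_{b=1}^n\Phi(x_a-x_b)\otimes V_b ,\tag{1}$$

interleaved with pointwise linear maps. Dym & Maron (2021) showed that these two operations suffice for universality. The approximation power in their proof comes from the filters: polynomials of degree $D$ are obtained from spherical harmonics and radial functions of degree up to $D$. They also give two architectures which need no such growth, but both include an additional operation, the pointwise product of a feature with the position of its point.

This leaves a basic question about the original layer. **Can finitely many filters, chosen once and for all, be universal without activations or pointwise products?**

There is reason to expect a negative answer. Each coordinate of a fixed filter acts as an $n\times n$ matrix, and the network can only add and multiply these few matrices. It has no operation which multiplies two features, or two filters, entrywise. Indeed, every fixed polynomial filter fails, since it sees only finitely many moments of the cloud. Nevertheless, the answer is positive.

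**Theorem (Simplification of Theorem 1).** *Let*

$$\Phi(x)=(1,x)\otimes\Big(1,\frac{x}{1+\|x\|^2}\Big).$$

*Pointwise linear equivariant functions of the features $1,\ \Phi*1,\ \Phi*(\Phi*1),\dots$ approximate every continuous equivariant function on point clouds, uniformly on compact sets.*

These features contain no parameters, so fitting the model is linear regression. No genericity is assumed, and the clouds may be symmetric or have repeated points.

Our contributions are: (1) a condition on a single filter which guarantees universality; (2) polynomial bounds on depth and width which do not depend on the number of points; (3) lower bounds on the filter and on the depth.

## 2 Previous work

**Universality of point cloud networks.** The closest work is Dym & Maron (2021), whose setting and description of equivariant polynomials we use. Finkelshtein et al. (2022) gave a simpler universal architecture based on tensor products. Hordan et al. (2026) proved that degree $D=O(n^2)$ makes the TFN of Dym and Maron complete. Distance-based message passing is incomplete (Pozdnyakov & Ceriotti, 2022), while Dym et al. (2026) obtained completeness with only scalar and vector features, using learned nonlinear messages. Yao et al. (2026) proved universality across input sizes for nonlinear invariant models. These positive results use a growing family of filters, pointwise products or nonlinear learned maps. We are not aware of an earlier universality theorem for point clouds which uses none of these.

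**Linear networks with fixed propagation.** Fixed propagation followed by a linear model is common in graph learning (Wu et al., 2019). Wang & Zhang (2022) showed that a polynomial in one graph matrix can produce any signal on a given graph, if the spectrum is simple and the input contains all frequencies. Velasco et al. (2024) studied polynomials in several noncommuting graph matrices. Here one polynomial must work for all clouds, without spectral assumptions.

**Techniques.** Our main identity adapts a trace argument from the theory of Calogero–Moser matrices (see Wilson, 1998), which shows that $A,B$ have no nontrivial common invariant subspace when $[A,B]+I$ has rank one. We combine it with the classical negative definiteness of distance-like kernels (Schoenberg, 1938). Our averaged random products are a form of the dissipative dynamics studied in quantum theory (Frigerio, 1978). To restore equivariance we use Haar averaging as in Dym & Maron (2021), implemented with features on the group as in Cohen & Welling (2016).

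## 3 A framework for fixed filters

### 3.1 Mathematical setup

A point cloud is a matrix $X=(x_1,\dots,x_n)\in\mathbb R^{3\times n}$. Let $W_T$ be a finite-dimensional orthogonal representation of $\mathrm{SO}(3)$. A function $f:\mathbb R^{3\times n}\to W_T^n$ is *equivariant* if it is invariant to translations and commutes with rotations and permutations.

A *filter* is a rotation equivariant map $\Phi$ from $\mathbb R^3$ to a finite-dimensional representation. Its *order* is the largest $\ell$ for which the irreducible representation of dimension $2\ell+1$ occurs in that representation. Finitely many filters can always be concatenated into one.

**Definition 1 ($\Phi$-network).** A $\Phi$-network of depth $k$ outputs $V^{(k)}$, where

$$V^{(0)}=1_n,\qquad V^{(l)}_a=\Lambda_l\big(V^{(l-1)}_a\oplus(\Phi*V^{(l-1)})_a\big),\tag{2}$$

and the $\Lambda_l$ are linear $\mathrm{SO}(3)$-equivariant maps. Its *width* is the largest dimension of a feature $V_a^{(l)}$.

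A $\Phi$-network is equivariant and is defined for every $n$. Set $S^{(0)}=1_n$ and $S^{(l+1)}=\Phi*S^{(l)}$. Since $\Phi*(AV)=(I\otimes A)(\Phi*V)$ for a pointwise linear map $A$, all trainable maps can be moved to the end:

$$V^{(k)}_a=\sum_{l=0}^kA_lS^{(l)}_a,\qquad A_l\text{ linear and equivariant.}\tag{3}$$

**Notation.** We write $\bar x_a=x_a-\frac1n\sum_bx_b$. The set of $n$-point clouds with all $\|\bar x_a\|\le\rho$ is $\mathcal B_{n,\rho}$, where always $\rho\ge1$, and $\mathcal B=\bigcup_n\mathcal B_{n,1}$. We use the norm $\|V\|_n=(\frac1n\sum_a\|V_a\|^2)^{1/2}$. The symbol $\tilde O$ hides powers of logarithms.

For a multi-index $\alpha$, let $\bar x^\alpha=(\bar x_a^\alpha)_a\in\mathbb R^n$ and $m_\alpha=\frac1n\sum_a\bar x_a^\alpha$. A *moment polynomial* of degree at most $D$ is a function whose coordinates are linear combinations of the vectors

$$m_{\alpha_1}\cdots m_{\alpha_s}\,\bar x^{\alpha_0},\qquad |\alpha_0|+\dots+|\alpha_s|\le D.\tag{4}$$

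We use two facts from Dym & Maron (2021, Lemmas 1 and 2). For fixed $n$, equivariant polynomials approximate continuous equivariant functions uniformly on compact sets, and every equivariant polynomial is a moment polynomial.

**Proofs.** Each of Sections 3–5 has an appendix containing its proofs.

### 3.2 A condition for universality

We consider filters of order two of the form

$$\Phi_F(x)=(1,x)\otimes(1,F(x)),\qquad F(x)=r(\|x\|)\hat x,\quad |r|\le1,$$

where $\hat x=x/\|x\|$ and $\hat 0=0$. For a scalar function $\varphi$, let $K_\varphi$ be the matrix with entries $\frac1n\varphi(x_a-x_b)$. For $i,j\in\{1,2,3\}$ put

$$J=K_1,\qquad B_j=K_{F^j},\qquad M_i=\operatorname{diag}(\bar x^i_1,\dots,\bar x_n^i).$$

The matrix $J$ is the orthogonal projection onto constant vectors, and $B_j$ is antisymmetric. Since $[M_i,K_\varphi]=K_{x^i\varphi}$, the sixteen coordinates of $\Phi_F$ act by

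$$J,\qquad [M_i,J],\qquad B_j,\qquad [M_i,B_j].\tag{5}$$

The pointwise product $M_i$ is not on this list. Our task is to simulate it.

A *program* of depth $k$ and width $w$ is a product $T_k\cdots T_1$, where $T_l$ is a block matrix with $w_l\times w_{l-1}$ blocks, $w_0=w_k=1$ and $w_l\le w$. Each block is a linear combination of $I$ and the matrices (5), with coefficients independent of $X$ and $n$. When programs are multiplied, their depths add and we take the maximal width. In a linear combination, their widths add and we take the maximal depth. In particular, every noncommutative polynomial in the matrices (5) is a program.

**Definition 2 (Multiplier).** Programs $\Gamma_1,\Gamma_2,\Gamma_3$ form a $(D,\delta)$-multiplier on $\mathcal K\subseteq\bigcup_n\mathcal B_{n,\rho}$ if, for all $X\in\mathcal K$, all $i$ and all $|\alpha|\le D$,

$$\|\Gamma_i\|_{\rm op}\le\rho+1,\qquad \|(\Gamma_i-M_i)\bar x^\alpha\|_n\le\delta .$$

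Programs need not be rotation equivariant, but this can be repaired at polynomial cost.

**Lemma 1.** *Let $\mathcal K\subseteq\bigcup_n\mathcal B_{n,\rho}$ be rotation invariant and admit a $(D,\delta)$-multiplier of depth $k$ and width $w$. Let $p$ be a moment polynomial of degree at most $D$ which is equivariant on $\mathcal K$. Then some $\Phi_F$-network $f$ of depth $O(k)$ and width $O(wk^3)$ satisfies $\|f(X)-p(X)\|_n=O(\delta)$ on $\mathcal K$. The constants depend only on $p$ and $\rho$.*

## 4 Universality with a fixed filter

### 4.1 Admissible filters

**Definition 3 (Admissibility).** $F$ is admissible if there is a measurable $\nu>0$ such that $\int e^{-\|\omega\|^2}\nu(\omega)^{-1}d\omega<\infty$ and

$$\langle x,F(x)\rangle=\int_{\mathbb R^3}\big(1-\cos\langle\omega,x\rangle\big)\nu(\omega)\,d\omega\qquad\text{for all }x.\tag{6}$$

Two examples, verified in Appendix C, are

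$$F_0(x)=\hat x,\qquad F_1(x)=\frac{x}{1+\|x\|^2}.$$

**Theorem 1.** *Let $F$ be admissible. For all $n$ and $W_T$, the $\Phi_F$-networks approximate every continuous equivariant function $\mathbb R^{3\times n}\to W_T^n$ uniformly on compact sets.*

Admissibility enters through the following identity. Denote the plane waves on the cloud by $e_\omega=(e^{\mathrm i\langle\omega,\bar x_a\rangle})_a$.

**Lemma 2.** *If $F$ is admissible, and $E$ is a real positive semidefinite matrix with $E1_n=0$, then*

$$\int\|E^{1/2}e_\omega\|_n^2\,\nu(\omega)\,d\omega=-\sum_{j=1}^3\operatorname{tr}\big(M_j[B_j,E]\big).\tag{7}$$

To see its use, let $E$ be the projection onto the orthogonal complement of all the vectors $B_{j_1}\cdots B_{j_l}1_n$, $l\ge0$. Since the $B_j$ are antisymmetric, $E$ commutes with them. The right side of (7) vanishes, so $E$ annihilates all plane waves. If the points are distinct, this forces $E=0$. Thus three fixed matrices generate every signal on every cloud of distinct points.

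This does not yet give coefficients which work for all clouds at once. For that we use (7) quantitatively.

### 4.2 Constructing a multiplier

Let $\Pi=I-J$. Define orthogonal matrices $U_0=I$ and $U_{\pm j}=e^{\pm B_j}$ for $j=1,2,3$. For a word $\sigma\in\{0,\pm1,\pm2,\pm3\}^t$, set

$$Z_\sigma=\Pi U_{\sigma_t}\Pi\cdots\Pi U_{\sigma_1}\Pi .$$

This matrix repeatedly mixes a signal and removes its mean. A *random word* has independent letters, equal to $0$ with probability $1/2$ and to each other value with probability $1/12$. The next lemma says that a long random word erases low-degree signals.

**Lemma 3.** *Let $F$ be admissible, $D\in\mathbb N$ and $0<\delta<1/2$.*

1. *For all $n,\rho$ there is a length $t$ such that $\mathbb E_\sigma\|Z_\sigma\bar x^\alpha\|_n^2\le\delta^2$ for all $X\in\mathcal B_{n,\rho}$ and $|\alpha|\le D$.*
2. *If $F=F_1$, this holds on all of $\mathcal B$ with $t=\tilde O(\delta^{-4})$. The constants depend only on $D$.*

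On average, then, $I-Z_\sigma^TZ_\sigma$ acts like the identity on these signals. Unlike the identity, it is a sum of products which all contain $J$. We can move $M_i$ through such a product, collecting commutators, until it reaches $J$, and then use $M_iJ=[M_i,J]J$. This gives the following lemma.

**Lemma 4.** *For every word $\sigma$ of length $t\ge1$, every $i$ and every $0<\delta<1/2$, some program is within $\delta$ of $M_i(I-Z_\sigma^TZ_\sigma)$ in operator norm on $\bigcup_n\mathcal B_{n,\rho}$. Its depth is $O(t\log(t/\delta))$ and its width is $O(t^2\log^2(t/\delta))$, with constants depending only on $\rho$.*

Averaging these programs over $\sigma$ gives a multiplier, and Theorem 1 follows from Lemma 1.

### 4.3 Clouds of all sizes

There are exponentially many words, but for $F_1$ a short list serves all clouds.

**Lemma 5.** *In the setting of Lemma 3(2), there are $L=\tilde O(\delta^{-19})$ words $\sigma^1,\dots,\sigma^L$ of length $t$ such that*

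$$\frac1L\sum_{l=1}^L\|Z_{\sigma^l}\bar x^\alpha\|_n^2\le9\delta^2\qquad\text{for all }X\in\mathcal B,\ |\alpha|\le D .$$

**Theorem 2.** *Let $p$ be an equivariant moment polynomial and $0<\varepsilon<1/2$. There is a $\Phi_{F_1}$-network $f$ of depth $\tilde O(\varepsilon^{-4})$ and width $O(\varepsilon^{-40})$ such that*

$$\|f(X)-p(X)\|_n\le\varepsilon\qquad\text{for all }n\text{ and all }X\in\mathcal B_{n,1}.$$

*The constants depend only on $p$.*

We have not optimized the exponents. For general targets, let $\mathcal P$ be the space of probability measures on the closed unit ball with the weak topology, and let $\mu_X$ be the empirical measure of the centered cloud.

**Corollary 1.** *Let $h:\{\|x\|\le1\}\times\mathcal P\to W_T$ be continuous and rotation equivariant. For every $\varepsilon>0$, one $\Phi_{F_1}$-network approximates $X\mapsto(h(\bar x_a,\mu_X))_a$ within $\varepsilon$, in the norm $\|\cdot\|_n$, on all of $\mathcal B$.*

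## 5 Limits of fixed filters

The filter $\Phi_{F_1}$ has order two, is not polynomial, and is iterated polynomially many times. All three properties are needed.

**Theorem 3.**

1. *For every $n\ge3$ there is a cloud in $\mathcal B_{n,1}$ and a point $a$ at which every network with a filter of order at most one misses the target $\bar x_a\otimes\bar x_a$ by at least $1/2$.*
2. *If $\Phi$ is a polynomial of degree $d$ and $n\ge4d+4$, then $\Phi$-networks are not universal, even for invariant scalar functions.*
3. *A $\Phi_{F_1}$-network which approximates $(\bar x_a^{\otimes3})_a$ within $\varepsilon$ on $\mathcal B_{6,1}$, in the norm $\|\cdot\|_6$, has depth $\Omega(\varepsilon^{-1/3})$.*

Dym and Maron denote by $\mathcal F_D$ the convolution layers whose filters have order at most $D$ and radial polynomials of degree at most $D$. Their theorem lets $D$ tend to infinity. Our results give the exact threshold.

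**Corollary 2.** *The TFN architecture of Dym and Maron, with layers from $\mathcal F_D$ and arbitrary depth and number of channels, is universal for all $n$ and $W_T$ if and only if $D\ge2$.*

Thus their modification of the layer is needed at order one and is unnecessary from order two on.

## 6 Conclusion

We have shown that a single fixed convolution, followed by a linear readout, is a universal equivariant model, and that it simulates pointwise products with polynomial overhead. The results concern expressive power. Our filter couples all pairs of points, the order of the hidden features grows with the depth, and the size bounds are far from practical.

Several questions remain open. We do not know the optimal depth exponent, which lies between $1/3$ and $4$, or whether a compactly supported filter can work on connected clouds. Our counterexample for order one uses a matrix-valued target, so it does not decide whether such filters suffice for scalar targets.

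## A Notation

We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and trace norms of a matrix. From the definition of $K_\varphi$,

$$\|K_\varphi\|_{\rm op}\le\|K_\varphi\|_F\le\max_{a,b}|\varphi(x_a-x_b)| .$$

In particular $\|B_j\|_{\rm op}\le1$. Also $\|Z_\sigma\|_{\rm op}\le1$, and $\|M_i\|_{\rm op}\le\rho$ on $\mathcal B_{n,\rho}$. Centering gives $JM_iJ=0$, and hence $M_iJ=[M_i,J]J$.

## B Proofs for Section 3

**Proof of Lemma 1.** Each vector (4) has the form $A_1\cdots A_s1_n$, where $A_l\in\{M_1,M_2,M_3,J\}$ and at most $D$ factors differ from $J$. Let $\tilde A_l$ be obtained by replacing $M_i$ with $\Gamma_i$. Then

$$A_1\cdots A_s1_n-\tilde A_1\cdots\tilde A_s1_n=\sum_l\tilde A_1\cdots\tilde A_{l-1}(A_l-\tilde A_l)A_{l+1}\cdots A_s1_n .$$

Each vector $A_{l+1}\cdots A_s1_n$ equals $c\,\bar x^\alpha$ with $|\alpha|\le D$ and $|c|\le\rho^D$. The difference therefore has norm at most $D(\rho+1)^D\rho^D\delta$.

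Take linear combinations, and run the programs for all coordinates of $W_T$ in parallel. This gives a recursion

$$v^{(0)}=1_n,\qquad v_a^{(l)}=C_l\big(v_a^{(l-1)}\oplus(\Phi_F*v^{(l-1)})_a\big)\in\mathbb R^{w_l}$$

of depth $k'=O(k)$, with $w_l=O(w)$ and $\|v^{(k')}-p\|_n=O(\delta)$ on $\mathcal K$. The maps $C_l$ are linear, but need not be equivariant.

Let $H_l$ be the space of functions $\mathrm{SO}(3)\to\mathbb R^{w_l}$ whose coordinates are spanned by entries of Wigner matrices of order at most $2l$. Its dimension is at most $w_l(4l+1)^3$. A rotation $S$ acts on it by $(Sh)(R)=h(S^{-1}R)$. Define a linear map by

$$\Lambda_l\big(h\oplus(\phi\otimes h')\big)(R)=C_l\big(h(R)\oplus(R^{-1}\phi\otimes h'(R))\big).$$

Its values lie in $H_l$ by the Clebsch–Gordan rule, since $\Phi_F$ has order two. It is equivariant because $R^{-1}S\phi=(S^{-1}R)^{-1}\phi$. By induction, the network (2) with these maps has features

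$$V_a^{(l)}(R)=v_a^{(l)}(R^{-1}X).$$

Finally, compose $\Lambda_{k'}$ with the equivariant map $h\mapsto\int R\,h(R)\,dR\in W_T$, where $dR$ is the Haar probability measure. Since $p$ is equivariant, the output $f$ satisfies

$$f(X)-p(X)=\int R\,\big(v^{(k')}-p\big)(R^{-1}X)\,dR .$$

This has norm $O(\delta)$ on the rotation invariant set $\mathcal K$. ∎

## C Proofs for Section 4

**The two examples.** Let $s=\|x\|>0$. The mean of $\cos\langle\omega,x\rangle$ over the sphere $\|\omega\|=u$ is $\sin(us)/(us)$. For $\nu=\pi^{-2}\|\omega\|^{-4}$, the integral in (6) is

$$\frac{4s}\pi\int_0^\infty\frac{u-\sin u}{u^3}\,du=s=\langle x,F_0(x)\rangle .$$

For $\nu=e^{-\|\omega\|}/(4\pi\|\omega\|)$, it is

$$\int_0^\infty\Big(u-\frac{\sin us}{s}\Big)e^{-u}\,du=1-\frac1{1+s^2}=\langle x,F_1(x)\rangle .$$

In both cases $e^{-\|\omega\|^2}/\nu$ is integrable.

**Proof of Lemma 2.** Let $\psi(x)=\langle x,F(x)\rangle$. Then $\sum_j[M_j,B_j]=K_\psi$, and cyclicity of the trace gives

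$$\sum_j\operatorname{tr}(M_j[B_j,E])=\operatorname{tr}(EK_\psi)=\frac1n\sum_{a,b}E_{ab}\,\psi(x_a-x_b).$$

Substitute (6). Since $\sum_{a,b}E_{ab}=0$, the last expression equals

$$-\int\frac1n\sum_{a,b}E_{ab}\cos\langle\omega,x_a-x_b\rangle\,\nu(\omega)\,d\omega=-\int\|E^{1/2}e_\omega\|_n^2\,\nu(\omega)\,d\omega .\qquad∎$$

For Lemma 3 we need two estimates. For a random word of length $t\ge1$, write

$$E_t=\mathbb E_\sigma Z_\sigma^TZ_\sigma,\qquad \eta_t^2=\int\|E_t^{1/2}e_\omega\|_n^2\,\nu(\omega)\,d\omega .$$

Then $0\preceq E_t\preceq I$ and $E_t1_n=0$.

**Lemma C.1.** *Let $X\in\mathcal B_{n,\rho}$, and let $Q$ be an orthogonal projection with $Q1_n=0$. Put $N=n-\operatorname{rank}Q$ and $\tau=\sum_j\|QB_j\|_*$. Then*

$$\eta_t^2\le60\rho\big(N/\sqrt t+\sqrt N\,\tau\big).$$

*Proof.* We first show that $E_t$ nearly commutes with the $B_j$. Consider the space of symmetric matrices $A=\Pi A\Pi$, with the Frobenius inner product. On it define

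$$\Psi(A)=\mathbb E\,\Pi U^TAU\Pi ,$$

where $U$ is the matrix of one random letter. Then $E_t=\Psi^t(\Pi)$. The map $\Psi$ is self-adjoint, since $U$ and $U^T$ have the same law. Moreover,

$$\langle A,\Psi A\rangle=\tfrac12\|A\|_F^2+\tfrac16\sum_{j=1}^3\operatorname{tr}(AU_j^TAU_j).$$

Hence the spectrum of $\Psi$ lies in $[0,1]$, and

$$\mathcal E(A):=\langle A,A-\Psi A\rangle=\tfrac1{12}\sum_{j=1}^3\|[U_j,A]\|_F^2 .$$

Each $B_j$ is unitarily diagonalizable, with eigenvalues $\mathrm i\beta$ where $|\beta|\le1$. In this range,

$$\tfrac12|\beta-\beta'|\le|e^{\mathrm i\beta}-e^{\mathrm i\beta'}|\le|\beta-\beta'|.$$

Comparing entries in an eigenbasis of each $B_j$, we see that $\partial(A):=(\sum_j\|[B_j,A]\|_F^2)^{1/2}$ satisfies

$$\sqrt{\mathcal E(A)}\le\partial(A)\le7\sqrt{\mathcal E(A)} .$$

Split $\Pi=(\Pi-Q)+Q$. We have $\|\Pi-Q\|_F^2\le N$, and $\lambda^{2t}(1-\lambda)\le1/t$ on $[0,1]$. The spectral theorem gives

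$$\mathcal E(\Psi^t(\Pi-Q))\le N/t,\qquad \mathcal E(\Psi^tQ)\le\mathcal E(Q)\le\partial(Q)^2\le4\tau^2 .$$

Since $\sqrt{\mathcal E}$ is a seminorm,

$$\partial(E_t)\le7\big(\sqrt{N/t}+2\tau\big).\tag{8}$$

We now bound the right side of (7). The matrix $M_j-QM_jQ=(I-Q)M_j+QM_j(I-Q)$ has Frobenius norm at most $2\rho\sqrt N$. For the remaining part, $\|E_t\|_{\rm op}\le1$ gives

$$|\operatorname{tr}(QM_jQ[B_j,E_t])|\le\rho\big(\|QB_j\|_*+\|B_jQ\|_*\big)=2\rho\|QB_j\|_* .$$

Thus $\eta_t^2\le2\rho\sqrt{3N}\,\partial(E_t)+2\rho\tau$. The claim follows from (8) and $N\ge1$. ∎

**Lemma C.2.** *There is a constant $C=C(D,\rho,\nu)$ such that for all $X\in\mathcal B_{n,\rho}$, $|\alpha|\le D$ and $0<\delta<1/2$,*

$$\|E_t^{1/2}\bar x^\alpha\|_n\le\delta/2+C\log^{D+3}(1/\delta)\,\eta_t .$$

*Proof.* Let $\gamma$ be the standard Gaussian density on $\mathbb R^3$. Convolution with $\gamma$ preserves the top-degree part of a polynomial, so it is a bijection on polynomials of degree at most $D$. Choose such a polynomial $q$ with $\int q(y)\gamma(x-y)\,dy=x^\alpha$. For $s\ge1$, set

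$$g(x)=\int_{\|y\|\le s}q(y)\gamma(x-y)\,dy .$$

For $\|x\|\le\rho$,

$$|x^\alpha-g(x)|\le e^{-s}\int e^{\|y\|}|q(y)|\gamma(x-y)\,dy\le C_1e^{-s}.$$

This is at most $\delta/2$ for some $s=O(\log(1/\delta))$. Fourier inversion gives

$$g(x)=\int\hat g(\omega)e^{\mathrm i\langle\omega,x\rangle}d\omega,\qquad|\hat g(\omega)|\le C_2s^{D+3}e^{-\|\omega\|^2/2}.$$

Since $E_t^{1/2}$ is a contraction, the Cauchy–Schwarz inequality yields

$$\|E_t^{1/2}\bar x^\alpha\|_n\le\frac\delta2+\int|\hat g(\omega)|\,\|E_t^{1/2}e_\omega\|_n\,d\omega\le\frac\delta2+\Big(\int\frac{|\hat g|^2}{\nu}\Big)^{1/2}\eta_t .$$

The integrability condition in Definition 3 completes the proof. ∎

**Proof of Lemma 3.** Note that $\mathbb E_\sigma\|Z_\sigma\bar x^\alpha\|_n^2=\|E_t^{1/2}\bar x^\alpha\|_n^2$.

For part 1, take $Q=0$ in Lemma C.1. Then $\eta_t^2\le60\rho n/\sqrt t$, and Lemma C.2 gives the claim for large $t$.

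For part 2, all differences $x_a-x_b$ lie in the ball $\|x\|\le2$, where

$$F_1^j(x)=\sum_{l\ge0}\varphi_{j,l}(x),\qquad\varphi_{j,l}(x)=\frac{x^j}5\Big(\frac{4-\|x\|^2}5\Big)^l .$$

The polynomial $\varphi_{j,l}$ has degree $2l+1$ and is bounded by $(4/5)^l$ on this ball. The columns of $K_{\varphi_{j,l}}$ lie in the span of the $\bar x^\alpha$ with $|\alpha|\le2l+1$. So its rank is at most $(2l+2)^3$, and

$$\|K_{\varphi_{j,l}}\|_*\le(2l+2)^{3/2}(4/5)^l .$$

Let $Q$ project onto the orthogonal complement of $\{\bar x^\alpha:|\alpha|\le2m\}$. Then $QK_{\varphi_{j,l}}=0$ for $l<m$. Hence $N\le(2m+1)^3$ and $\tau=O(0.9^m)$.

For $t\ge2$ take $m=\lceil10\log t\rceil$, so that $\tau=O(1/t)$. Lemma C.1 gives $\eta_t^2=O(t^{-1/2}\log^3t)$ with an absolute constant. By Lemma C.2, a length $t=\tilde O(\delta^{-4})$ suffices. ∎

**Proof of Lemma 4.** Write $Z_\sigma^TZ_\sigma=G_1\cdots G_s$, where $s=4t+2$ and each factor is $\Pi$ or the matrix of a letter. Let $\mathcal I$ be the set of positions of the factors $\Pi$. Put $G_l^0=I$ for $l\in\mathcal I$, and $G_l^0=G_l$ otherwise. The orthogonal factors cancel in pairs, so $G_1^0\cdots G_s^0=I$. Telescoping gives

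$$I-Z_\sigma^TZ_\sigma=\sum_{l\in\mathcal I}G_1^0\cdots G_{l-1}^0\,J\,G_{l+1}\cdots G_s .$$

By the Leibniz rule and $M_iJ=[M_i,J]J$,

$$M_iG_1^0\cdots G_{l-1}^0J=\sum_{h<l}G_1^0\cdots[M_i,G_h^0]\cdots G_{l-1}^0J+G_1^0\cdots G_{l-1}^0[M_i,J]J .$$

Therefore $M_i(I-Z_\sigma^TZ_\sigma)$ is a sum of at most $s^2$ products, each with at most $s+1$ factors. In each product, one factor is a commutator of norm at most $2\rho$, and the others are contractions.

Replace each $U=e^{\pm B_j}$, including inside commutators, by its Taylor polynomial $\tilde U$ of degree $d$. Then

$$\|U-\tilde U\|_{\rm op}\le2^{1-d},\qquad\|[M_i,U-\tilde U]\|_{\rm op}\le2\rho\,2^{1-d}.$$

The total error is at most $2\rho s^2\big((1+2^{1-d})^{s+1}-1\big)$. This is at most $\delta$ for some $d=O(\log(t/\delta))$.

By the Leibniz rule, $[M_i,\tilde U]$ is a linear combination of at most $d^2$ products of the matrices $B_j$ and $[M_i,B_j]$, each of length at most $d$. Every factor is now a program of depth at most $d$ and width at most $(d+1)^2$. The whole sum has depth at most $(s+1)d$ and width at most $s^2(d+1)^2$. ∎

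**Proof of Theorem 1.** The given compact set lies in some $\mathcal B_{n,\rho}$. By the facts quoted in Section 3.1, it suffices to approximate a moment polynomial $p$ which is equivariant on $n$-point clouds. Let $D$ bound its degree.

Take $t$ from Lemma 3(1), and let $\Gamma_i$ be the expectation over $\sigma$ of the programs in Lemma 4. This is a finite linear combination, hence a program, and

$$\|\Gamma_i-M_i(I-E_t)\|_{\rm op}\le\delta .$$

Since $0\preceq E_t\preceq I$, we get $\|\Gamma_i\|_{\rm op}\le\rho+1$ and, for $|\alpha|\le D$,

$$\|(\Gamma_i-M_i)\bar x^\alpha\|_n\le\rho^D\delta+\rho\|E_t^{1/2}\bar x^\alpha\|_n\le(\rho^D+\rho)\delta .\tag{9}$$

Lemma 1 gives a network with error $O(\delta)$ in $\|\cdot\|_n$, and so with error $O(\sqrt n\,\delta)$ at every point. Let $\delta\to0$. ∎

**Proof of Lemma 5.** We reduce to finitely many clouds and then sample the words.

Suppose $X,X'\in\mathcal B_{n,1}$ satisfy $\frac1n\sum_a\|\bar x_a-\bar x_a'\|^2\le\kappa^2$. The Jacobian of $F_1$ is symmetric, with eigenvalues $(1+\|x\|^2)^{-1}$ and $(1-\|x\|^2)(1+\|x\|^2)^{-2}$. So $F_1$ is 1-Lipschitz, and $\|B_j-B_j'\|_F\le2\kappa$. Antisymmetric matrices satisfy $\|e^B-e^{B'}\|_{\rm op}\le\|B-B'\|_{\rm op}$. Also $\|\bar x^\alpha-\bar x'^\alpha\|_n\le D\kappa$. Thus, for every word,

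$$\|Z_\sigma\bar x^\alpha-Z'_\sigma\bar x'^\alpha\|_n\le(2t+D)\kappa .\tag{10}$$

Set $\kappa=\delta/(2t+D)$, and divide the unit ball into $m=O(\kappa^{-3})$ cells of diameter at most $\kappa/2$. The *type* of a cloud records the fraction of its centered points in each cell, rounded down to a multiple of $\kappa^2/(8m)$. The number $T$ of types satisfies

$$\log T\le m\log(1+8m/\kappa^2)=\tilde O(\delta^{-15}).$$

The quantity $\|Z_\sigma\bar x^\alpha\|_n$ does not change if we reorder the points or repeat each point the same number of times, because these operations intertwine all the $K_\varphi$ and preserve the norm. Two clouds of the same type can therefore be brought to a common size, and matched so that all but a fraction $\kappa^2/8$ of the pairs share a cell. Their mean squared distance is then at most $\kappa^2/4+4\kappa^2/8\le\kappa^2$, so (10) applies.

Choose one cloud of each type which occurs, and draw $L$ independent random words. For a fixed representative and a fixed $\alpha$, the variables $\|Z_{\sigma^l}\bar x^\alpha\|_n^2$ lie in $[0,1]$ and have mean at most $\delta^2$. By Hoeffding's inequality, their average exceeds $2\delta^2$ with probability at most $e^{-2L\delta^4}$.

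Take $L=\lceil\delta^{-4}\log(2T(D+1)^3)\rceil=\tilde O(\delta^{-19})$. By the union bound, some list has average at most $2\delta^2$ for all representatives and all $|\alpha|\le D$. For any other cloud, (10) and the triangle inequality bound the square root of the average by $\sqrt2\,\delta+\delta\le3\delta$. ∎

**Proof of Theorem 2.** Let $D$ bound the degree of $p$. Average the programs of Lemma 4 over the words of Lemma 5, and replace $E_t$ in (9) by $\frac1L\sum_lZ_{\sigma^l}^TZ_{\sigma^l}$. This gives a $(D,4\delta)$-multiplier on $\mathcal B$, of depth $k=\tilde O(\delta^{-4})$ and width $w=\tilde O(Lt^2)=\tilde O(\delta^{-27})$.

Apply Lemma 1 with $\delta$ a small multiple of $\varepsilon$. The resulting width is $O(wk^3)=\tilde O(\varepsilon^{-39})$, which is $O(\varepsilon^{-40})$. ∎

**Proof of Corollary 1.** The coordinates of $x$ and the moments of $\mu$ separate the points of the compact domain of $h$. By the Stone–Weierstrass theorem, some polynomial in finitely many of them is within $\varepsilon/2$ of $h$. Average this polynomial over $\mathrm{SO}(3)$. The error does not increase, and the result is a polynomial of the same kind, since rotations act linearly on $x$ and on the moments of each degree. It defines an equivariant moment polynomial, to which Theorem 2 applies. ∎

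## D Proofs for Section 5

**Proof of Theorem 3.**

*Part 1.* By equivariance, each irreducible component of a filter of order at most one has the form $r(\|x\|)$ or $r(\|x\|)\hat x$. For $a=1,2,3$ let

$$x_a=(\cos\theta_a,\sin\theta_a,0),\qquad\theta_a=\theta+2\pi a/3 ,$$

and put the other points at the origin. We claim that in each layer there are an affine map $A$ and a vector $v$, both independent of $\theta$, such that $V_a=A(x_a)$ for $a\le3$ and $V_a=v$ for $a>3$.

This holds for $1_n$, and is preserved by concatenation and pointwise linear maps. To check convolutions, note that $\sum_{b\le3}x_b=0$ and that $\sum_{b\le3}x_b\otimes x_b$ is independent of $\theta$. So $c=\sum_{b\le3}x_b\otimes A(x_b)$ is independent of $\theta$ too. The messages are as follows, up to the factor $1/n$.

| Message | Filter $r(\lVert x\rVert)$ | Filter $r(\lVert x\rVert)\hat x$ |
|---|---|---|
| Triangle to vertex $a$ | $(r(0)-r(\sqrt3))A(x_a)+3r(\sqrt3)A(0)$ | $\frac{r(\sqrt3)}{\sqrt3}\big(3x_a\otimes A(0)-c\big)$ |
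| A central point to vertex $a$ | $r(1)v$ | $r(1)\,x_a\otimes v$ |
| Triangle to a central point | $3r(1)A(0)$ | $-r(1)c$ |
| A central point to a central point | $r(0)v$ | $0$ |

This proves the claim. Each output coordinate at a vertex is thus a trigonometric polynomial of degree at most one in $\theta_a$. Its alternating average over the four angles $\pi/4+j\pi/2$ is zero. The $(1,2)$ entry of the target is $\frac12\sin2\theta_a$, whose alternating average is $1/2$. So the error is at least $1/2$ for some $\theta$. By equivariance, its norm is the same for all $\theta$.

*Part 2.* By induction on the layers, $V_a=q(\bar x_a)$, where $q$ is a polynomial of degree at most $d$ whose coefficients depend only on the moments $m_\alpha$ with $|\alpha|\le2d$.

Let $N=2d+2$. Consider a regular $2N$-gon, and a regular $N$-gon with each vertex repeated twice. Place both on the same unit circle with a common vertex, and add $n-2N$ points at the center of each. Averaging over either polygon integrates trigonometric polynomials of degree below $N$ exactly. The two clouds therefore have the same moments up to degree $2d$, and every $\Phi$-network gives them the same output at the common vertex. They are not congruent, so the distance to the orbit of one of them is a continuous invariant function which cannot be approximated.

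*Part 3.* Let $x_a=sy_a$, where $|s|\le1$, $y_a=(\cos\theta_a,\sin\theta_a,0)$ and $\theta_a=\pi a/3$ for $a=1,\dots,6$. Consider a network of depth $k\ge1$.

The Taylor terms of degree at most three in the coordinates of $\Phi_{F_1}$ are multiples of $1$, $x^i$, $x^ix^j$ and $\|x\|^2x^j$. Since $\|y_a-y_b\|^2=2-2\langle y_a,y_b\rangle$, each of these, evaluated at $y_a-y_b$, is a trigonometric polynomial of degree at most two in $\theta_a$. By induction the same holds for every feature, modulo $O(s^4)$. The alternating average $\frac16\sum_a(-1)^a(\cdot)$ annihilates such polynomials.

Let $h(s)$ be the alternating average of the $(1,1,1)$ entry of the target minus the output. Since $\cos^3\theta=\frac14(3\cos\theta+\cos3\theta)$,

$$h(s)=s^3/4+O(s^4),\qquad|h(s)|\le\varepsilon\ \text{ on }[-1,1].$$

Put $q(s)=(1+s^2)(1+3s^2)(1+4s^2)$. Every coordinate of $\Phi_{F_1}(x_a-x_b)$ is a polynomial of degree at most $7$ in $s$, divided by $q$. Hence $P=hq^k$ is a polynomial of degree at most $7k+3$.

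On the complex disc $|s|\le1/4$ we have $|q|\ge1/2$, so the $j$-th Taylor coefficient of $q^{-k}$ has modulus at most $2^k4^j$. Let $T$ be the Taylor polynomial of $q^{-k}$ of degree $2k$. On $[-1/8,1/8]$ we have $|T-q^{-k}|\le2^{-k}$ and $1\le q\le2$, and so $|Tq^k|\le2$.

Thus $PT=h\cdot Tq^k$ is a polynomial of degree at most $9k+3$ which is bounded by $2\varepsilon$ on this interval. Its third derivative at zero is $3/2$. Bernstein's inequality, applied three times on nested intervals, bounds this derivative by $Ck^3\varepsilon$ with an absolute constant $C$. Therefore $k=\Omega(\varepsilon^{-1/3})$. ∎

**Proof of Corollary 2.** If $D\le1$, concatenate the finitely many filters of a given network and apply Theorem 3(1).

If $D\ge2$, let $Y^2$ denote the spherical harmonics of order two. The filters $(1,\hat x,0)$ and $\|x\|\,(1,\hat x,Y^2(\hat x))$ are both allowed in $\mathcal F_D$. The filter $\Phi_{F_0}=(1,\hat x,x,x\otimes\hat x)$ is a sum of equivariant linear images of these two. Expanding (3) writes any $\Phi_{F_0}$-network as a finite sum of channels, each a composition of such convolutions followed by one equivariant linear map. For fixed $n$, the factors $1/n$ are absorbed into that map, and the identity layer in $\mathcal F_D$ pads the channels to equal depth. Universality follows from Theorem 1. ∎
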